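# Locally minimax density estimation via nonlinear diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator obtained by running the logarithmic diffusion $\partial_t g=\Delta\log g$ from the empirical measure. Botev, Grotowski and Kroese suggested this model as a way of smoothing adaptively without a pilot estimate. We prove that, in one and two dimensions, it is locally minimax in $L^1$ at every density whose logarithm has a Laplacian of finite total variation. Up to a universal constant and a term $N^{-1/2}$, it does as well as any estimator that is told the density to within a factor of two. The result holds for every sample size $N$ and needs no moment condition and no upper or lower bound on the density. We determine the local minimax risk in one dimension and give a data-driven bandwidth. In the plane the estimator is the Ricci flow of the sample, and it converges at the optimal rate $N^{-1/3}$ on a class where no linear estimator does better than $1/\log N$.

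## 1. Introduction

Kernel smoothing is the standard way to estimate a density without a parametric model. With a Gaussian kernel, it amounts to solving the heat equation with the empirical measure as initial condition. Botev, Grotowski and Kroese [2] replaced the heat equation by a linear diffusion whose speed is set by a pilot estimate. Their estimator is a true probability density, respects boundaries, and smooths more where data are scarce.

Three difficulties remain for adaptive kernel methods. The first is the *pilot*. Abramson's square root law [1] asks for a bandwidth proportional to $f^{-1/2}$, so the unknown density $f$ must be estimated twice. The law is also delicate in the tails [23], which is where the pilot is least reliable. The analysis in [2] treats the pilot as a fixed function.

The second difficulty is *heavy tails*. The $L^1$ error of a fixed-bandwidth estimator is governed by $\int\sqrt f$ [7], which is already infinite for the Cauchy density.

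The third is the *benchmark*. Optimality usually refers to the worst case in a class of densities. This says little about whether a method has adapted to the tails, peaks and gaps of the density that produced the data.

There has been progress on these questions. Wavelet thresholding and pointwise bandwidth selection attain worst-case rates on unbounded domains, up to logarithmic factors [11, 15]. Penalizing the total variation of the log-density or its derivatives gives adaptive estimators without a pilot [14, 17], and minimax rates for nearly log-concave densities on an interval are obtained, up to logarithms, in [16]. Benchmarks attached to a single function were developed for convex functions in [4]. The benchmark closest to ours is that of [10], where an estimator competes with one that knows the density up to a factor of two. The results there are for the Wasserstein distance and lose powers of $\log N$.

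At the end of [2] it is proposed to remove the pilot by using a nonlinear equation. One of the two candidates given there is, after a change of time scale,
$$\frac{\partial g}{\partial t}=\Delta\log g .\tag{1}$$
Its diffusivity is $1/g$, so the solution applies the square root law to itself. The authors expected (1) to smooth adaptively and to be useful for heavy-tailed data. We know of no statistical result about it.

Our purpose is to show that (1) resolves all three difficulties. We measure the roughness of $f$ by the total variation of $\Delta\log f$. At *every* density of finite roughness, and for every sample size, the risk of (1) at a suitable time is bounded by a universal constant times the sum of $N^{-1/2}$ and the minimax risk over a small multiplicative neighborhood of that density. In addition, the time can be chosen from the data. We know of no estimator that was previously shown to have this property.

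In two dimensions (1) is the Ricci flow [5, 13], and its evolution from measures is studied in [12, 24, 26]. We take the construction of the flow and several maximum principle arguments from Guedj and Zeriahi [12] and Song and Tian [22]. The new analytic ingredient is a sharp bound on the response of the flow to sampling noise, with constants that do not depend on the density.

We proceed as follows. Section 2 introduces the benchmark and Section 3 the estimator. Section 4 contains the main theorem and explicit rates, Section 5 the bandwidth selector, and Section 6 a comparison with linear estimators. The longer proofs are in the appendices.

## 2. Background

Let $X_1,\dots,X_N$ be independent with density $f$ on $\mathscr X\subseteq\mathbb R^d$, and let $\mu_N$ be their empirical measure. We write $\|\cdot\|_1$ for the $L^1(dx)$ norm of a function and for the total variation norm of a measure. The letters $c,C$ denote universal positive constants, which in particular do not depend on $\mathscr X$. The symbol $\asymp$ means equality up to such constants.

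We consider three kinds of domain.

* **(a)** A compact interval, or a compact convex planar set with smooth boundary. Here $p_0$ is the uniform density and $\gamma=0$. A function is *regular* if it is smooth and has zero normal derivative.
* **(b)** The plane. Here $p_0(x)=\pi^{-1}(1+|x|^2)^{-2}$ and $\gamma=8\pi$. A function is *regular* if it extends smoothly to the Riemann sphere.
* **(c)** The real line, treated as a limit of intervals, with $\gamma=0$.

In cases (a) and (b) we have $\Delta\log p_0=-\gamma p_0$. A density $p$ is called regular if $\log(p/p_0)$ is regular. For $\psi\in L^1(p_0)$ put $\|\Delta\psi\|_1=\sup\int\psi\,\Delta\zeta\,dx$, where the supremum is over regular $\zeta$ with $|\zeta|\le1$. In case (a) this includes the boundary term $\int_{\partial\mathscr X}|\partial_n\psi|$, so no boundary condition is imposed on $\psi$. The *roughness* of $f$ is
$$A(f)=\gamma+\|\Delta\log(f/p_0)\|_1 ,$$
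with $A(f)=\infty$ if the logarithm is not in $L^1(p_0)$. In case (c), $A(f)=\|(\log f)''\|_1$ is the total variation of the score.

**Example 1.** On the line, the Laplace, logistic and Student densities have finite roughness. In the plane, so does every density proportional to $|x|^{-a}(1+|x|^2)^{-b}$. A Gaussian density on the whole space does not. It is covered by approximation in Theorem 3.

For $A>0$, define the neighborhood
$$\mathcal U(f,A)=\Big\{f(1+\psi):\ |\psi|\le\tfrac12,\ \ \int f\psi\,dx=0,\ \ \|\Delta\psi\|_1\le A\Big\}.$$
Since $\int|\nabla\psi|^2\le\|\psi\|_\infty\|\Delta\psi\|_1$, its members have roughness at most $A(f)+4A$. Our benchmark is the *local minimax risk*, to which we add the parametric rate:
$$R_N(f,A)=N^{-1/2}+\inf_{\tilde f}\ \sup_{f'\in\mathcal U(f,A)}\mathbb E_{f'}\|\tilde f-f'\|_1 .\tag{2}$$
The infimum is over all estimators, including those that use $f$ and $A$. One competitor is therefore the estimator of [2] with $f$ itself as pilot.

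The linear diffusion is a tool in our proofs. Given a regular density $p$ and $t>0$, put
$$m=p\,dx,\qquad \mathcal L=\frac tp\,\Delta,\qquad P_r=e^{r\mathcal L},$$
with Neumann conditions in case (a). Let $h_r(x,y)$ be the symmetric kernel of $P_r$ with respect to $m$, and write $P_r\mu(x)=\int h_r(x,y)\,d\mu(y)$ for a measure $\mu$. Then $pP_1\mu_N$ is the estimator of [2] with pilot $p$, coefficient $a\equiv1$ and time $2t$.

## 3. The nonlinear diffusion estimator

In cases (a) and (b), every regular density is the initial value of a unique classical solution of (1) with $\log(g/p_0)$ regular. This solution exists for $t<1/\gamma$ and has mass $1-\gamma t$; see [18] for (a) and [5, 13] for (b). We start from $\mu_N$ by approximation. Put $t_N=0$ if $d=1$ and $t_N=1/(4\pi N)$ if $d=2$.

**Proposition 1.** *Let the observations be distinct interior points, and let $t_N<t<1/\gamma$.*

1. *In cases (a) and (b), let $g^\eta$ solve (1) with initial value $pP_\eta\mu_N$. As $\eta\downarrow0$, $g^\eta(\cdot;t)$ converges weakly in $L^1$ to a function $g(\cdot;t)\ge0$ of mass $1-\gamma t$. The limit does not depend on the regular density $p$.*
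2. *In case (c), the solutions on $[-M,M]$ converge weakly, as $M\to\infty$, to a density $g(\cdot;t)$.*
3. *Two samples give solutions with $\|g(\cdot;t)-g'(\cdot;t)\|_1\le\|\mu_N-\mu_N'\|_1$.*

The proof is in Appendix A. The *nonlinear diffusion estimator* is
$$\hat g(x;t)=\frac{g(x;t)}{1-\gamma t},\qquad t_N<t<1/\gamma .$$
For other $t$ we set $\hat g=p_0$. The estimator is always a probability density, and $t$ is its only tuning parameter. Part 3 and a maximal coupling of the samples give, for any densities $f$ and $f'$,
$$\mathbb E_f\|\hat g-f\|_1\le\mathbb E_{f'}\|\hat g-f'\|_1+2\|f-f'\|_1+2\gamma t .\tag{3}$$

**Example 2.** As observed in [2] in another normalization, the Cauchy density
$$k_t(x)=\frac{2t}{x^2+4\pi^2t^2}\tag{4}$$
solves (1) on the line, with a point mass as initial condition.

**Remark 1.** In case (b), the metric $g|dx|^2$ evolves by Ricci flow. Möbius maps preserve the equation and the class of regular densities. Since the limit in Proposition 1 does not depend on $p$, the estimator is Möbius equivariant for $t_N<t<1/\gamma$. In particular, $p_0$ does not act as a reference rule.

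**Remark 2.** The restriction to $d\le2$ belongs to the equation; compare [3]. On a bounded domain with $d\ge3$, add a constant $\delta>0$ to the initial condition, so that $g\ge\delta$. For a cutoff $\zeta$ on a ball of small radius $r$, Jensen's inequality gives $|\frac d{dt}\int g\zeta|\le C_\delta r^{d-2}\log(1/r)$. Letting $r$ and then $\delta$ tend to zero shows that every atom keeps its mass.

## 4. Risk analysis

We bound the risk of $\hat g$ from above, and the benchmark from below, in terms of the same quantity. It is built from an ideal pilot that appears only in the proofs.

Call a regular density $p$ an *admissible pilot* for time $t$ if
$$t\,\Delta\log p\le p .\tag{5}$$
In case (c) this means an admissible pilot on some interval $[-M,M]$, extended by zero.

Let $D(x,y)$ be the distance of the metric $(p/t)|dx|^2$, and let $B(x,r)$ denote its balls. One unit of distance corresponds to one Abramson bandwidth. Fix a maximal set of points $x_j$ at mutual distance at least $1$. Their Voronoi cells $Q_j$ satisfy $B(x_j,\frac12)\subseteq Q_j\subseteq B(x_j,1)$. Put
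$$m_j=m(Q_j),\qquad \varepsilon_j=\min\{1,(Nm_j)^{-1/2}\},\qquad v_N(p,t)=\sum_j\varepsilon_jm_j .\tag{6}$$
Thus $\varepsilon_j$ is the relative sampling error in cell $j$, and $v_N$ is its average.

**Lemma 1.** *Let $A>0$, $A(f)\le A$ and $t>0$. There is an admissible pilot $p$ with $\|p-f\|_1\le7tA$ and*
$$\mathbb E_f\|\hat g(\cdot;t)-f\|_1\le C\{tA+v_N(p,t)\}.$$

**Lemma 2.** *There is a universal constant $C_0$ such that, if $tA\ge C_0R_N(f,A)$, then every admissible pilot satisfies*
$$v_N(p,t)\le C\{tA+\|p-f\|_1\}.$$

These lemmas are proved in Appendices C and D. Applying the second to the pilot supplied by the first gives our main result.

**Theorem 1.** *Let $\mathscr X$ be any of the domains (a)–(c). Let $f$ be a density, let $A>0$ satisfy $A(f)\le A$, and let $N\ge1$. Put $t^*=C_0R_N(f,A)/A$. Then:*

1. *For every $t\ge t^*$, we have $\mathbb E_f\|\hat g(\cdot;t)-f\|_1\le CtA$.*
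2. *In particular,*
$$\mathbb E_f\|\hat g(\cdot;t^*)-f\|_1\le C\,R_N(f,A).\tag{7}$$

Three comments are in order. First, (7) is a finite-sample inequality with no logarithmic factor, and the same constant serves for all densities and domains.

Second, no pilot can improve on (1) by more than a constant factor over a whole neighborhood, apart from the term $N^{-1/2}$. This remains true if the pilot is the center $f$ of the neighborhood.

Third, (7) implies worst-case optimality for many classes at once. If all members of a class $\mathcal F$ have roughness at most $A$, then the maximal risk over $\mathcal F$, at one suitable time, is at most a constant times the sum of $N^{-1/2}$ and the minimax risk over $\bigcup_{f\in\mathcal F}\mathcal U(f,A)$. For classes defined by roughness together with moments, tail envelopes or $L^q$ norms, this enlargement only multiplies the radii by constants.

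### 4.1. Explicit rates

Define
$$I_N(f,t)=\int\min\big\{f,\ N^{-1/2}t^{-1/4}f^{3/4}\big\}\,dx,\qquad H(f)=1+\int f\log_+\frac f{p_0}\,dx .$$

**Theorem 2.** *Let $A>0$ and $A(f)\le A$.*

1. *If $d=1$, then for all $t>0$*
$$\mathbb E_f\|\hat g(\cdot;t)-f\|_1\le C\{N^{-1/2}+tA+I_N(f,t)\},$$
*and*
$$R_N(f,A)\asymp N^{-1/2}+\inf_{t>0}\{tA+I_N(f,t)\}.$$
2. *If $d=2$, then for all $t>0$*
$$\mathbb E_f\|\hat g(\cdot;t)-f\|_1\le C_{\mathscr X}\Big\{N^{-1/2}+tA+\sqrt{H(f)/(Nt)}\Big\},$$
*where $C_{\mathscr X}$ depends only on the domain, and*
$$c\min\{1,(A/N)^{1/3}\}\le R_N(f,A)\le C_{\mathscr X}\{N^{-1/2}+(AH(f)/N)^{1/3}\}.$$

The proof is in Appendix E. On the line, $\int f^{3/4}$ takes over the role that $\int\sqrt f$ has for kernel estimators. In the plane, a density of finite roughness is estimated at rate $N^{-1/3}$ as soon as $\int f\log_+f$ and $\mathbb E\log(1+|X_1|)$ are finite.

**Example 3.** Let $f\propto(1+x^2)^{-(1+a)/2}$ with fixed $a>0$, and take $A=A(f)$. The local minimax rate, which $\hat g$ attains, is
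$$N^{-2/5}\ \ (a>\tfrac13),\qquad N^{-2/5}(\log N)^{4/5}\ \ (a=\tfrac13),\qquad N^{-2a/(1+2a)}\ \ (a<\tfrac13).$$
By comparison, $\int\sqrt f=\infty$ whenever $a\le1$.

**Example 4.** Let $f$ be a finite mixture of smooth densities $f_i$ on the line. Then $(\log f)''\ge-\sum_i|(\log f_i)''|$ and $\int(\log f)''\le0$, so $A(f)\le2\sum_iA(f_i)$. The functional $I_N(\cdot,t)$ is subadditive. Hence the risk bound does not deteriorate when the components are moved apart, which is the bimodality test of [6].

## 5. Bandwidth selection algorithm

The time $t^*$ depends on $f$. We choose it by the minimum distance method of [8], with penalties in the style of [11] so that no range of bandwidths has to be specified.

**Algorithm 1.**

1. Set aside $n=\lfloor N/2\rfloor$ observations, with empirical measure $\mu'$. From the others compute $\hat g_j=\hat g(\cdot;2^j)$ for $j\in\mathbb Z$.
2. With $B_{ij}=\{\hat g_i>\hat g_j\}$ and $\lambda_j=\sqrt{\log(2+|j|)/n}$, put
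$$T_j=\lambda_j+\sup_i\max_{B\in\{B_{ij},B_{ji}\}}\Big(\Big|\int_B\hat g_j\,dx-\mu'(B)\Big|-\lambda_i\Big)_+ .$$
3. Return $\hat g_*=\hat g_j$ for an index $j$ that minimizes $T_j$.

A minimizer exists because $T_j\ge\lambda_j\to\infty$. In case (b), only $O(\log N)$ candidates differ from $p_0$.

**Theorem 3.** *Let $N\ge2$. For every density $f$, every density $f_0$ and every $A>0$ with $A(f_0)\le A$,*
$$\mathbb E_f\|\hat g_*-f\|_1\le C\bigg\{\|f-f_0\|_1+R_N(f_0,A)+\sqrt{\frac{\log(2+\log N+|\log A|)}N}\bigg\}.$$

*Proof.* Let $S=\sup_{i,j}\big(|\mu'(B_{ij})-\int_{B_{ij}}f|-\lambda_i-\lambda_j\big)_+$. Hoeffding's inequality gives
$$\mathbb P(S>u)\le2e^{-2nu^2}\sum_{i,j}(2+|i|)^{-2}(2+|j|)^{-2},$$
so $\mathbb ES\le CN^{-1/2}$. From the definitions,
$$T_j\le\tfrac12\|\hat g_j-f\|_1+2\lambda_j+S,\qquad \tfrac12\|\hat g_i-\hat g_j\|_1=\int_{B_{ij}}(\hat g_i-\hat g_j)\le T_i+T_j .$$
Therefore $\|\hat g_*-f\|_1\le3\|\hat g_j-f\|_1+8\lambda_j+4S$ for every $j$.

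Choose $t=2^j\in[t^*,2t^*)$, where $t^*=C_0R_N(f_0,A)/A$. Then $|j|\le C(1+\log N+|\log A|)$. Apply Lemma 1 to $f_0$ with sample size $N-n$, and Lemma 2 with sample size $N$. Since $v_{N-n}\le\sqrt2\,v_N$, we get $\mathbb E_{f_0}\|\hat g_j-f_0\|_1\le CR_N(f_0,A)$. Now use (3) and $\gamma\le A$. ∎

By Theorem 2, the last term is $o(R_N)$ for fixed $f_0$ and $A$. In case (b), where $A\ge8\pi$, it can be omitted altogether. Theorems 2 and 3 also show that $\hat g_*$ is consistent for *every* density, because densities of finite roughness (and finite $H$, when $d=2$) are dense in $L^1$.

## 6. Comparison with linear estimators

An estimator is *linear* if it has the form $N^{-1}\sum_iK_N(\cdot,X_i)$ for a nonrandom kernel $K_N$. This covers kernels of any order, nonrandom variable bandwidths, and the estimators of [2] with nonrandom coefficients. The following lower bound uses a convexity idea familiar from [9].

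**Proposition 2.** *On the plane, let $\mathcal F=\{f:A(f)\le40\pi,\ H(f)\le2\}$. The minimax $L^1$ risk over $\mathcal F$ is of order $N^{-1/3}$, and $\hat g(\cdot;N^{-1/3})$ attains it. Every linear estimator has maximal risk at least $1/(3\log(12N))$.*

*Proof.* The first two claims follow from Theorem 2, since $\mathcal U(p_0,8\pi)\subseteq\mathcal F$.

For a point $y$ of the Riemann sphere, let $b_y$ be the image of the density $12N\,p_0(\sqrt{12N}\,x)$ under a rotation that takes $0$ to $y$. It gives mass $3/4$ to a cap of $p_0$-measure at most $1/(4N)$. It also satisfies $b_y\le12Np_0$ and $\Delta\log b_y=-8\pi b_y$.

Put $\delta=1/\log(12N)$ and $f_y=(1-\delta)p_0+\delta b_y$. Convexity gives $H(f_y)\le2$ and $\Delta\log(f_y/p_0)\ge-8\pi b_y$. This Laplacian has integral zero, so $A(f_y)\le24\pi$ and $f_y\in\mathcal F$.

Let $\tilde f$ be linear with maximal risk $r$, and write $Kf=\mathbb E_f\tilde f$. Then $\|Kf-f\|_1\le r$ for $f=p_0$ and $f=f_y$, so $\|Kb_y-b_y\|_1\le2r/\delta$. Generate a sample from $p_0$ by drawing $Y_i$ uniformly on the sphere and then $X_i$ from $b_{Y_i}$. Conditioning on the $Y_i$ and using Jensen's inequality,
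$$r\ge\mathbb E\Big\|\frac1N\sum_iKb_{Y_i}-p_0\Big\|_1\ge\mathbb E\Big\|\frac1N\sum_ib_{Y_i}-p_0\Big\|_1-\frac{2r}\delta\ge1-\frac{2r}\delta .$$
The last step compares the two masses of the union of the $N$ caps. Hence $r\ge\delta/3$. ∎

## 7. Conclusions and future research

The logarithmic diffusion does what was hoped for in [2]. It adapts without a pilot, and its adaptation is optimal, up to a constant, at each density of finite roughness.

Several questions are left open. Our constants are not explicit, and we have not studied numerical performance. A fixed-point bandwidth rule like the one in [2] might avoid splitting the sample. Roughness is a second-order notion, and exploiting more smoothness would require a different equation. By Remark 2, so would estimation in three or more dimensions.

## Appendix A: Proof of Proposition 1

We use two standard facts throughout. The first is the maximum principle. It applies without boundary terms, because a regular function has nonpositive Laplacian at any maximum, including one on $\partial\mathscr X$.

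The second is Kato's inequality $\int\operatorname{sign}(u)\Delta u\le0$ for regular $u$. If $g$ solves (1), $\partial_t\tilde g=\Delta\log\tilde g-F$, and $\log(g/\tilde g)$ is regular, it gives
$$\|g(t)-\tilde g(t)\|_1\le\|g(0)-\tilde g(0)\|_1+t\|F\|_1 .\tag{8}$$

*Part 1.* We follow [12]. After rescaling $\eta$, we may take $P_r=e^{r\Delta/p}$ in this appendix.

Let $\varphi$ solve $p_0+\Delta\varphi=\mu_N$, with Neumann conditions or on the sphere. It is bounded if $d=1$. If $d=2$, it equals $(2\pi N)^{-1}\log|x-X_i|+O(1)$ near $X_i$. So $e^{-\varphi/t}\in L^1(p_0)$ for $t>t_N$.

The functions $\varphi_\eta=\varphi+\int_0^\eta P_r\mu_N\,dr$ satisfy $p_0+\Delta\varphi_\eta=pP_\eta\mu_N$, so they are regular. They decrease to $\varphi$ at every point as $\eta\downarrow0$; at the data points this follows from the sub-mean-value inequality. Put $\Phi^\eta=\varphi_\eta+\int_0^t\log(g^\eta/p_0)\,ds$. Then
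$$g^\eta=(1-\gamma t)p_0+\Delta\Phi^\eta,\qquad\partial_t\Phi^\eta=\log(1-\gamma t+\Delta\Phi^\eta/p_0).$$

By the maximum principle, $\Phi^\eta$ decreases as $\eta\downarrow0$. If $\varphi'_{\eta'}$ comes from another choice of $p$, Dini's theorem gives $\sup(\varphi'_{\eta'}-\varphi_\eta)_+\to0$ as $\eta'\downarrow0$. By the maximum principle and symmetry, the limit of $\Phi^\eta$ does not depend on $p$.

The function $\Gamma=t\,\partial_t\Phi^\eta-(\Phi^\eta-\varphi_\eta)-t$ vanishes at $t=0$ and satisfies $(\partial_t-\Delta/g^\eta)\Gamma=-g^\eta(\cdot;0)/g^\eta<0$. Hence $\Gamma\le0$, and
$$g^\eta\le p_0\exp\{1+(\Phi^\eta-\varphi)/t\}.\tag{9}$$

Integrating (9) shows that $\sup\Phi^\eta$ is bounded below. Since $\Delta\Phi^\eta\ge-p_0$, the Green representation bounds $\sup\Phi^\eta-\int\Phi^\eta p_0$ from above. So $\Phi^\eta$ converges in $L^1(p_0)$, and $g^\eta$ converges in distributions. By (9) the $g^\eta$ have a common integrable majorant, so they converge weakly in $L^1$.

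*Part 2.* Put $\Psi_0=(2N)^{-1}\sum_i|x-X_i|$. On $[-M,M]$ the function
$$\Psi^{M,\eta}=\Psi_0+\int_0^\eta P_r\mu_N\,dr+\int_0^t\log g^\eta\,ds$$
has second derivative $g^\eta$, solves $\partial_t\Psi=\log\Psi_{xx}$, and has slopes $\pm\frac12$ at $\pm M$. Its initial value tends uniformly to $\Psi_0$. Let $\Psi^M$ be its limit as $\eta\downarrow0$.

Any subsolution of this equation whose slopes lie in $(-\frac12,\frac12)$ is a subsolution of the boundary value problem. This applies to $\Psi^{M',\eta}$ for $M'>M$. By (4) and concavity of the logarithm, it also applies to
$$\underline\Psi=\Psi_0+\frac1N\sum_i\int_0^t\log k_s(x-X_i)\,ds .$$

Thus $\Psi^M$ decreases to a convex, $\frac12$-Lipschitz function $\Psi\ge\underline\Psi$. Since $\underline\Psi=|x|/2+O(\log|x|)$ at infinity, $\Psi_{xx}$ has mass one. By (9) the solutions on $[-M,M]$ are locally bounded, uniformly in $M$. So $g=\Psi_{xx}$ is a density.

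*Part 3* follows from (8) and weak lower semicontinuity of the norm. ∎

## Appendix B: Properties of an admissible pilot

In this appendix we are in case (a) or (b). Write $\tilde\nabla=\sqrt{t/p}\,\nabla$, $V(x,r)=m(B(x,r))$ and $D_{ij}=D(x_i,x_j)$.

If $d=2$, the metric $(p/t)|dx|^2$ has Laplace–Beltrami operator $\mathcal L$ and area measure $m/t$. Its curvature is $-t\Delta\log p/(2p)$, which is at least $-\frac12$ by (5). Its boundary, if there is one, is convex because $\partial_np=0$. The Bishop–Gromov theorem gives $V(x,1)\le Ct$ and
$$V(x,r')\le C(r'/r)^2e^{r'}V(x,r),\qquad r\le r'.\tag{10}$$

The estimates of Li and Yau [19] for compact manifolds with convex boundary give, for $r\le1$ and any positive Neumann solution of $\partial_ru=\mathcal Lu$,
$$h_r(x,y)\le\frac{C\,e^{-D(x,y)^2/(6r)}}{V(y,\sqrt r)},\qquad|\tilde\nabla u|^2\le2u\mathcal Lu+\frac{Cu^2}r .\tag{11}$$
Their kernel bound has $5r$ in the exponent and the geometric mean of $V(x,\sqrt r)$ and $V(y,\sqrt r)$. The form above follows from it and (10).

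If $d=1$, apply these results to the cylinder $\mathscr X\times(\mathbb R/\delta\mathbb Z)$ with metric $(p(x)/t)(dx^2+dy^2)$, average over $y$, and let $\delta\to0$. So (10) and (11) hold in this case too.

**Cells.** By (10), $m_j\asymp V(y,1)$ for $y\in Q_j$, and $m_i\le Ce^{2D_{ij}}m_j$. Hence $\varepsilon_j\le Ce^{D_{ij}}\varepsilon_i$, and a ball of radius $r$ contains at most $Ce^{4r}$ of the points $x_j$. From (10) and (11), for $r\le1$,
$$h_r(x,y)\le\frac{Ce^{-D(x,y)^2/6}}{rm_j}\quad(y\in Q_j),\qquad\int h_r(x,y)e^{2D(x,y)/\sqrt r}\,dm(y)\le C .\tag{12}$$

**Cutoffs.** For every $x$ and every $a\in[\frac1{16},1]$ there is a regular $\zeta$ with
$$1_{B(x,a)}\le\zeta\le1_{B(x,2a)},\qquad|\tilde\nabla\zeta|+|\mathcal L\zeta|\le C.\tag{13}$$
We use the construction of [21]. Let $\phi=\min\{1,(2-D(x,\cdot)/a)_+\}$ and $u=P_r\phi$. By (12), $|u-\phi|\le\frac14$ for a small universal $r$. The gradient bound in (11), applied to $1+u$ and $2-u$, gives $|\tilde\nabla u|+|\mathcal Lu|\le C$. Now compose $u$ with a smooth nondecreasing function that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac34,1]$.

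**Weights.** Let $\zeta_i$ be the cutoff at $x_i$ with $a=1$. Put $\chi_j=\sum_ie^{-10D_{ij}}\zeta_i$, and let $\varepsilon(x)=\varepsilon_j$ on $Q_j$. Then $\chi_j\ge1$ on $Q_j$, and
$$\chi_j\asymp e^{-10D(\cdot,x_j)},\qquad|\tilde\nabla\chi_j|+|\mathcal L\chi_j|\le C\chi_j,\qquad\sum_j\varepsilon_j\chi_j\le C\varepsilon .\tag{14}$$
In particular $P_r\chi_j\le C\chi_j$ for $r\le1$.

Finally, put $[F]_i=(m_i^{-1}\int_{Q_i}F^4\,dm)^{1/4}$. Hölder's inequality gives $\int_{Q_i}h_r|F|\,dm\le(\int_{Q_i}h_rF^4\,dm)^{1/4}$. By (12), therefore,
$$|P_rF|\le Cr^{-1/4}\sum_i[F]_i\,\chi_i,\qquad r\le1 .\tag{15}$$

## Appendix C: Proof of Lemma 1

We compare (1) with the equation
$$\partial_s\rho=\mathcal L\log\rho,\qquad0\le s\le1,\tag{16}$$
for which $\rho\equiv1$ is stationary. Positive regular initial data give classical solutions for all time, since the maximum principle keeps (16) uniformly parabolic.

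Lemma 3 shows that $\rho$ is close to $1$ if its potential is small. Lemma 4 measures the sampling noise. Proposition 3 joins the two by means of a barrier. Until the last step we are in case (a) or (b), $p$ is admissible, and integrals with no measure shown are with respect to $m$.

**Lemma 3.** *Let $\rho$ be a positive classical solution of (16) on $[\frac12,1]$. Suppose that*
$$\rho=q+\mathcal Lw,\qquad\partial_sw=\log\rho,\qquad q\ge1,\qquad0\le w\le\beta .$$
*Here $w$ and $\beta>0$ are regular, $q$ and $\beta$ do not depend on $s$, and $|\tilde\nabla\beta|+|\mathcal L\beta|\le C\beta$. Then*
$$\int|\rho(1)-1|\le Cb,\qquad\text{where}\quad b=\int\Big(\beta+\beta^3+\frac{(q-1)^2}\beta\Big).$$

*Proof.* Put $z=\log\rho$ and $J=(\rho-1)z\ge0$. We first bound $z$ from below by a variant of an argument in [22]. The function $\Gamma=(s-\frac12)z+w$ satisfies
$$(\partial_s-\rho^{-1}\mathcal L)\Gamma=2z-1+qe^{-z},$$
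and the right side is positive when $z\le-2$. At a minimum of $\Gamma$, therefore, either $s=\frac12$ or $z>-2$. So $\Gamma\ge-1$, and $z\ge-4(1+\beta)$ for $s\ge\frac34$. Since $z^2\le(1+z_-)J$, we have on $[\frac34,1]$
$$z^2\le5(1+\beta)J,\qquad z_+^2\le J,\qquad(\rho-1)^2\le(1+\rho)J .\tag{17}$$

Each of $\int(q-1)$, $\int\beta(q-1)$ and $\int\beta^2$ is at most $b$. Integration by parts gives
$$\int\beta\rho=\int\beta q+\int w\mathcal L\beta\le Cb,\qquad\int|\tilde\nabla w|^2=\int w(q-\rho)\le2b .\tag{18}$$

Let $\Lambda(s)=\int|\rho-1|$, which is nonincreasing by Kato's inequality. Let $\mathcal E(s)=\int|\tilde\nabla w|^2/\beta$. Then
$$\mathcal E=\int\frac w\beta(q-\rho)+\int\frac w{\beta^2}\tilde\nabla\beta\cdot\tilde\nabla w\le\Lambda+b+C\sqrt{b\mathcal E},$$
so $\mathcal E\le C(\Lambda+b)$. Next, by (17) and Young's inequality,
$$\begin{aligned}\tfrac12\mathcal E'&=-\int\frac J\beta+\int\frac{z(q-1)}\beta+\int\frac z{\beta^2}\tilde\nabla\beta\cdot\tilde\nabla w\\&\le-\frac12\int\frac J\beta+b+C\int\frac{1+\beta}\beta|\tilde\nabla w|^2 .\end{aligned}$$
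With (18), this gives $\int J/\beta\le-\mathcal E'+C(\Lambda+b)$.

On the other hand, (17), (18) and the Cauchy–Schwarz inequality give $\Lambda^2\le Cb\int J/\beta$. Integrating over $[s,s']\subseteq[\frac34,1]$, we obtain
$$(s'-s)\Lambda(s')^2\le Cb\,(\Lambda(s)+b).$$
Hence the bounded sequence $y_n=1+\Lambda(\frac34+2^{-n-2})/b$ satisfies $y_n^2\le C2^ny_{n+1}$. Iteration gives $y_0\le\prod_{n\ge0}(C2^n)^{2^{-n-1}}\le C$. ∎

Now let the sample come from $p$. Call a cell *dense* if $\varepsilon_j\le\varepsilon_*$, where $\varepsilon_*\le\frac12$ is a universal constant fixed in the next proof. Primed sums run over dense cells. For such a cell, let $\mu_j$ and $\xi_j$ be the restrictions of $\mu_N$ and $\mu_N-m$ to $Q_j$, and put
$$Z_j=\sup_x\frac{|P_1\xi_j|}{\chi_j}+\int_{\varepsilon_j^2}^1\sup_x\frac{|P_r\xi_j|}{\chi_j}\,dr .$$
For the other cells put $Z_j=0$. Define also
$$\sigma={\sum_j}'\frac1{\varepsilon_j}\int_0^{\varepsilon_j^2}P_r\mu_j\,dr,\qquad\alpha=e^\sigma-1 .$$
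The $Z_j$ control the smooth part of the noise, and $\sigma$ contains the singularities at the data points.

**Lemma 4.** *We have $\mathbb EZ_j^4\le C\varepsilon_j^4$ for all $j$, and $\mathbb E\alpha(x)^4\le C\varepsilon(x)^4$ for all $x$.*

*Proof.* Let $Q_j$ be dense, $x\in Q_i$ and $\varepsilon_j^2\le r\le1$. Then $P_{r/2}\xi_j(x)$ is the centered average of $N$ independent nonnegative variables with mean at most $1$. By (12), these variables are bounded by $Nu$, where $u=C\varepsilon_j^2r^{-1}e^{-D_{ij}^2/12}\le C$. So
$$\mathbb E|P_{r/2}\xi_j(x)|^4\le C(u^2+u^3)\le Cu^2 .$$

Apply (15) to $F=P_{r/2}\xi_j$, and use $\chi_i\le Ce^{10D_{ij}}\chi_j$. Minkowski's inequality gives
$$\Big\|\sup_x\frac{|P_r\xi_j|}{\chi_j}\Big\|_{L^4(\mathbb P)}\le C\varepsilon_jr^{-3/4}\sum_ie^{10D_{ij}-D_{ij}^2/24}\le C\varepsilon_jr^{-3/4}.$$
Since $r^{-3/4}$ is integrable at zero, the first claim follows.

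For the second, fix $x$. Put $\bar\varepsilon=\min\{\varepsilon(x),\varepsilon_*\}$ and $\lambda=c_1/\bar\varepsilon$. We have $\sigma(x)=N^{-1}\sum_lG(X_l)$, where
$$G(y)=\varepsilon(y)^{-1}\int_0^{\varepsilon(y)^2}h_r(x,y)\,dr$$
on dense cells and $G=0$ elsewhere.

On dense cells $\varepsilon(y)\le Ce^{D(x,y)}\bar\varepsilon$, with $C$ independent of $\varepsilon_*$. By (12), if the universal constant $c_1$ is small enough,
$$\frac\lambda{N\varepsilon(y)}\int_r^{\varepsilon(y)^2}h_{r'}(x,y)\,dr'\le C\lambda\varepsilon(y)e^{-D(x,y)^2/6}\log\frac{\varepsilon(y)^2}r\le\frac12\log\frac{\varepsilon(y)^2}r .$$
Differentiate the exponential of the left side in $r$ and integrate over $(0,\varepsilon(y)^2)$. This yields
$$N\big(e^{\lambda G(y)/N}-1\big)\le\lambda\int_0^{\varepsilon(y)^2}h_r(x,y)\,r^{-1/2}\,dr .$$

Now $1\{r\le\varepsilon(y)^2\}\le Ce^{2D(x,y)}\min\{1,\bar\varepsilon^2/r\}$. By the second bound in (12),
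$$\log\mathbb Ee^{\lambda\sigma(x)}\le\int N(e^{\lambda G/N}-1)\le C\lambda\int_0^1r^{-1/2}\min\{1,\bar\varepsilon^2/r\}\,dr\le C .$$
Take $\varepsilon_*=\min\{\frac12,c_1/4\}$, so that $\lambda\ge4$. Convexity gives $\alpha\le(4/\lambda)e^{\lambda\sigma/4}$, and the second claim follows. ∎

**Proposition 3.** *If $p$ is admissible and $t_N<t<1/\gamma$, then*
$$\mathbb E_p\|g(\cdot;t)-p\|_1\le t\|\Delta\log p\|_1+Cv_N(p,t),$$
*where $\|\Delta\log p\|_1=\int_{\mathscr X}|\Delta\log p|\,dx$.*

*Proof.* Put
$$\beta=\sum_j(\varepsilon_j+Z_j+[\alpha]_j)\chi_j .$$
Then $\beta\ge\varepsilon$ and $|\tilde\nabla\beta|+|\mathcal L\beta|\le C\beta$. By (14) and Lemma 4, $\mathbb E\beta(x)^4\le C\varepsilon(x)^4$.

*Step 1: the initial condition.* Identify a function $F$ with the measure $Fm$. For a large universal constant $K$, put
$$\xi={\sum_j}'\xi_j,\qquad\nu=1+\xi+\alpha+K\beta .$$
This positive measure is obtained from $\mu_N$ by replacing it with $m$ on the cells that are not dense, and then adding $\alpha+K\beta$. Those cells have total mass at most $v_N/\varepsilon_*$, and $\int\varepsilon=v_N$. So
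$$\mathbb E\|\nu-\mu_N\|_1\le Cv_N .\tag{19}$$

For $\eta\le1$, let $\rho$ solve (16) with $\rho(0)=P_\eta\nu$. Put $U=\int_0^s\log\rho\,dr$. Then
$$\rho=P_\eta\nu+\mathcal LU,\qquad\partial_sU=\log(P_\eta\nu+\mathcal LU).\tag{20}$$

*Step 2: a lower barrier.* We localize the subsolution of [12, Lemma 2.9] by giving each dense cell its own time scale. Put
$$\theta_j(s)=\min\{1,s/\varepsilon_j\},\qquad a_j(s)=Z_j\theta_j(s)-\int_0^s\log\theta_j\,dr,\qquad W_j=\int_0^1P_r\xi_j\,dr,$$
and
$$\underline U={\sum_j}'(\theta_jW_j-a_j\chi_j).$$
Let $\theta(x,s)$ equal $\theta_j(s)$ on a dense cell $Q_j$, and $1$ on the other cells.

Since $\mathcal LW_j=P_1\xi_j-\xi_j$, we have
$$\nu+\mathcal L\underline U=\Big[1+{\sum_j}'(1-\theta_j)\xi_j\Big]+\alpha+\Big[K\beta+{\sum_j}'(\theta_jP_1\xi_j-a_j\mathcal L\chi_j)\Big].\tag{21}$$
The first bracket is at least $\theta$. Because $0\le a_j\le Z_j+\varepsilon_j$, the second bracket lies in $[0,2K\beta]$ once $K$ is large. Hence
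$$\nu+\mathcal L\underline U\ge\theta+\alpha\ge\theta e^\sigma .$$

Also $W_j\le\int_0^{\varepsilon_j^2}P_r\mu_j\,dr+Z_j\chi_j$, and $\chi_j\ge1$ on $Q_j$. So
$$\partial_s\underline U={\sum_{j:\,s<\varepsilon_j}}'\Big(\frac{W_j-Z_j\chi_j}{\varepsilon_j}+\chi_j\log\theta_j\Big)\le\sigma+\log\theta .$$

Apply $P_\eta$ and Jensen's inequality to get
$$\partial_sP_\eta\underline U\le\log P_\eta(\theta e^\sigma)\le\log(P_\eta\nu+\mathcal LP_\eta\underline U).$$
The function $P_\eta\underline U$ is regular in $x$, continuous and piecewise differentiable in $s$, and zero at $s=0$. By (20) and the maximum principle, $U\ge P_\eta\underline U$.

*Step 3: an upper barrier.* Since $\log y\le y-1$, equation (20) and the maximum principle give
$$U\le P_\eta\int_0^sP_r(\xi+\alpha+K\beta)\,dr .$$
For $s\ge\frac12$ the function $\underline U$ does not depend on $s$. On $[\frac12,1]$ put
$$w=U-P_\eta\underline U,\qquad q=P_\eta(\nu+\mathcal L\underline U).$$
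Then $\rho=q+\mathcal Lw$ and $\partial_sw=\log\rho$. By (21), $1\le q\le1+P_\eta\alpha+C\beta$. By Step 2, the definition of $Z_j$, and (15),
$$0\le w\le P_\eta\Big[\int_{1/2}^1|P_r\xi|\,dr+\beta+\int_0^1P_r(\alpha+K\beta)\,dr\Big]\le C\beta .$$
Lemma 3, applied with a constant multiple of $\beta$, now gives
$$\int|\rho(1)-1|\le C\int\Big(\beta+\beta^3+\frac{(P_\eta\alpha)^2}\varepsilon\Big).$$

*Step 4: comparison with (1).* The function $\tilde g(\cdot;\tau)=p\,\rho(\tau/t)$ solves $\partial_\tau\tilde g=\Delta\log\tilde g-\Delta\log p$. By (8),
$$\|g^\eta(\cdot;t)-p\|_1\le\|\mu_N-\nu\|_1+t\|\Delta\log p\|_1+\int|\rho(1)-1| .$$
Let $\eta\downarrow0$. The norm is weakly lower semicontinuous, and $P_\eta\alpha\to\alpha$ in $L^2(m)$. Then take expectations, and use (19) together with $\mathbb E(\beta+\beta^3+\alpha^2/\varepsilon)\le C\varepsilon$. ∎

*Proof of Lemma 1.* It remains to choose the pilot. Consider first cases (a) and (b).

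Smooth $u=\log(f/p_0)$ with the semigroup $S_r$ generated by $p_0^{-1}\Delta$. This does not increase $\|\Delta u\|_1$. Since $e^{S_ru}\le S_re^u$, we have $p_0e^{S_ru}\to f$ in $L^1$ as $r\downarrow0$. After normalizing, we obtain a regular density $f_1$ with $A(f_1)\le A$ and $\|f_1-f\|_1\le tA$.

Let $p$ solve
$$p-t\Delta\log(p/p_0)=f_1 .$$
Small and large multiples of $p_0$ are sub- and supersolutions, so a regular solution exists. It has mass one and satisfies (5). Write the equation as
$$p-f_1-t\Delta\log(p/f_1)=t\Delta\log(f_1/p_0).$$
Kato's inequality gives $t\|\Delta\log(p/p_0)\|_1=\|p-f_1\|_1\le t(A-\gamma)$. Hence $\|p-f\|_1\le2tA$ and $\|\Delta\log p\|_1\le A$.

If $t_N<t<1/\gamma$, the lemma follows from Proposition 3, (3) and $\|\hat g-g\|_1=\gamma t$. For other $t$ the bound is trivial. Indeed, if $t\ge1/\gamma$, then $tA\ge1$. If $t\le t_N$, then $m_j\le Ct$ gives $v_N\ge c$.

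In case (c), integrability of $f$ forces its score to take both signs, so $|(\log f)'|\le A$. The conditional density $f_M$ on $[-M,M]$ therefore has roughness at most $3A$ on that interval. Let $g^M$ be the solution on $[-M,M]$. By Proposition 1 and Fatou's lemma,
$$\mathbb E_f\|g-f\|_1\le\liminf_{M\to\infty}\mathbb E_{f_M}\|g^M-f_M\|_1 .$$
Choose $M$ so large that $\|f_M-f\|_1\le tA$ and $\mathbb E_f\|g-f\|_1\le\mathbb E_{f_M}\|g^M-f_M\|_1+tA$. Then apply case (a) to $f_M$, with $3A$ in place of $A$. ∎

## Appendix D: Proof of Lemma 2

If the diameter for the distance $D$ is less than $1$, there is a single cell and $v_N=N^{-1/2}\le R_N$. So assume that the diameter is at least $1$.

Choose $y_j$ with $D(x_j,y_j)=\frac14$. Let $\zeta_j^0$ and $\zeta_j^1$ be the cutoffs (13) at $x_j$ and $y_j$ with $a=\frac1{16}$. They are nonzero on disjoint subsets of $Q_j$. In case (c), extend them by constants outside $[-M,M]$ and attach the two half-lines to the end cells. By (10), the balls $B(x_j,\frac1{16})$ and $B(y_j,\frac1{16})$ have $m$-measure at least $2c_2m_j$, for a universal $c_2\in(0,1)$.

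Call $j$ *good* if $\int_{Q_j}|f-p|\,dx\le c_2m_j$, and put $v'=\sum_{j\text{ good}}\varepsilon_jm_j$. Then
$$v_N\le v'+\|f-p\|_1/c_2 .\tag{22}$$
We may assume that $v'>0$. For good $j$ we have $c_2m_j\le\int\zeta_j^if\,dx\le2m_j$ for $i=0,1$. Define
$$\psi_j=c_2m_j\Big(\frac{\zeta_j^0}{\int\zeta_j^0f\,dx}-\frac{\zeta_j^1}{\int\zeta_j^1f\,dx}\Big).$$
Then $|\psi_j|\le1$, $\int\psi_jf\,dx=0$ and $\int|\psi_j|f\,dx=2c_2m_j$. Moreover,
$$\|\Delta\psi_j\|_1=t^{-1}\int|\mathcal L\psi_j|\,dm\le C_2m_j/t .$$

Put $\delta=\min\{\frac14,\,tA/(C_2v')\}$. For every choice of signs $\omega_j=\pm1$, the density
$$f_\omega=f\Big(1+\delta\sum_{j\text{ good}}\omega_j\varepsilon_j\psi_j\Big)$$
belongs to $\mathcal U(f,A)$. Changing the sign $\omega_j$ changes $f_\omega$ only on $Q_j$, by $4c_2\delta\varepsilon_jm_j$ in $L^1$. The $\chi^2$ divergence between the two densities is at most
$$\tfrac43(2\delta\varepsilon_j)^2\cdot2m_j\le\frac2{3N}.$$
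By Pinsker's inequality, the total variation distance between the two sample distributions is at most $1/\sqrt3$.

Assouad's lemma [25, Chapter 2] now gives
$$R_N(f,A)\ge c\,\delta v'\ge c_3\min\{v',tA\}.$$
Take $C_0=\max\{1,2/c_3\}$. If $tA\ge C_0R_N$, the minimum cannot equal $tA$. So $v'\le tA$, and (22) completes the proof. ∎

## Appendix E: Proof of Theorem 2

Let $p$ be the pilot of Lemma 1.

*Part 1.* Let $u$ be arc length, so that $du=\sqrt{p/t}\,dx$. Then $dm=\kappa\,du$ with $\kappa=\sqrt{tp}$, and (5) reads $\kappa_{uu}\le\kappa/2$. The function $y=\kappa_u/\kappa$ vanishes at both endpoints and satisfies $y_u\le\frac12-y^2$. At an interior extremum of $y$ we therefore have $y^2\le\frac12$. So $|y|\le1$ everywhere.

If the total length is at least $1$, every cell has length between $\frac12$ and $2$. Then $m_j\asymp\kappa$ on $Q_j$, and
$$v_N\asymp\int p\min\{1,(N\kappa)^{-1/2}\}\,dx=I_N(p,t).$$
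If the total length is less than $1$, then $v_N=N^{-1/2}$ and $\kappa\ge1/e$, so $I_N(p,t)\le CN^{-1/2}$. Since always $v_N\ge N^{-1/2}$, in both cases
$$v_N(p,t)\asymp N^{-1/2}+I_N(p,t).\tag{23}$$

The integrand of $I_N$ is a $1$-Lipschitz function of the density, so $|I_N(p,t)-I_N(f,t)|\le7tA$. The risk bound now follows from Lemma 1.

Every $f'\in\mathcal U(f,A)$ has $A(f')\le5A$ and $I_N(f',t)\le\frac32I_N(f,t)$. Applying the risk bound to each $f'$ gives the upper bound on $R_N$. For the lower bound, Lemma 2 and (23) give $t^*A+I_N(f,t^*)\le CR_N$.

*Part 2.* For the risk bound we may again assume that the diameter is at least $1$. We count the good cells of Appendix D.

Write $|S|=\int_Sp_0\,dx$. For good $j$, put $E_j=B(x_j,\frac1{16})$ and $f_j=\int_{E_j}f\,dx\ge c_2m_j$. All cells but at most one satisfy $|Q_j|\le\frac12$. For these, we use the isocapacitary inequality on $\mathscr X$, which follows from the relative isoperimetric inequality and the coarea formula [20]. It gives the first inequality in
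$$\frac{c_{\mathscr X}}{\log(|Q_j|/|E_j|)}\le\int|\nabla\zeta_j^0|^2\,dx=\frac1t\int|\tilde\nabla\zeta_j^0|^2\,dm\le\frac{Cf_j}t .$$
Hence, by Jensen's inequality,
$$c_{\mathscr X}\,t\le f_j\log\frac{f_j}{|E_j|}+f_j\log\frac{|Q_j|}{f_j}\le\int_{E_j}f\log_+\frac f{p_0}\,dx+|Q_j| .$$

Summing over $j$ shows that the number of good cells is $n\le1+C_{\mathscr X}H(f)/t$. The Cauchy–Schwarz inequality gives $v'\le\sqrt{n/N}$. The risk bound follows from (22) and Lemma 1.

Every $f'\in\mathcal U(f,A)$ has $A(f')\le5A$ and $H(f')\le CH(f)$. Applying the risk bound with $t=(H(f)/N)^{1/3}A^{-2/3}$ gives the upper bound on $R_N$.

Finally, $m_j\le Ct$ implies $v_N\ge c\min\{1,(Nt)^{-1/2}\}$. At $t=t^*$, Lemma 2 therefore gives
$$\min\{1,(NR_N/A)^{-1/2}\}\le CR_N ,$$
which is the stated lower bound. ∎

## References

[1] Abramson, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* **10** 1217–1223.

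[2] Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). Kernel density estimation via diffusion. *Ann. Statist.* **38** 2916–2957.

[3] Brezis, H. and Friedman, A. (1983). Nonlinear parabolic equations involving measures as initial conditions. *J. Math. Pures Appl.* **62** 73–97.

[4] Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25** 423–456.

[5] Chow, B. (1991). The Ricci flow on the 2-sphere. *J. Differential Geom.* **33** 325–334.

[6] Devroye, L. (1997). Universal smoothing factor selection in density estimation: Theory and practice. *Test* **6** 223–320.

[7] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

[8] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

[9] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

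[10] Feldman, V., McMillan, A., Sivakumar, S. and Talwar, K. (2024). Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.

[11] Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543.

[12] Guedj, V. and Zeriahi, A. (2017). Regularizing properties of the twisted Kähler–Ricci flow. *J. Reine Angew. Math.* **729** 275–304. arXiv:1306.4089.

[13] Hamilton, R. S. (1988). The Ricci flow on surfaces. *Contemp. Math.* **71** 237–262.

[14] Hou, Y., Zhao, Z., Li, Y. and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: Univariate). arXiv:2602.16259.

[15] Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* **10** 187–220.

[16] Ki, D., Guntuboyina, A. and Kim, A. K. H. (2026). Nearly log-concave density estimation. arXiv:2612.34126.

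[17] Koenker, R. and Mizera, I. (2007). Density estimation by total variation regularization. In *Advances in Statistical Modeling and Inference* 613–633. World Scientific.

[18] Ladyženskaja, O. A., Solonnikov, V. A. and Ural'ceva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. Amer. Math. Soc., Providence, RI.

[19] Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* **156** 153–201.

[20] Maz'ya, V. (2011). *Sobolev Spaces*, 2nd ed. Springer, Heidelberg.

[21] Mondino, A. and Naber, A. (2019). Structure theory of metric measure spaces with lower Ricci curvature bounds. *J. Eur. Math. Soc.* **21** 1809–1854.

[22] Song, J. and Tian, G. (2017). The Kähler–Ricci flow through singularities. *Invent. Math.* **207** 519–595.

[23] Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

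[24] Topping, P. M. and Yin, H. (2021). Smoothing a measure on a Riemann surface using Ricci flow. arXiv:2107.14686.

[25] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[26] Vázquez, J. L. (2007). Finite-time blow-down in the evolution of point masses by planar logarithmic diffusion. *Discrete Contin. Dyn. Syst.* **19** 1–35.
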